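# A short proof of the max–min margin bound for classifier committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Zhang and Peng bounded the error of the best committee of $k$ classifiers by an integral over the margin distribution, and showed that the bound is tight for positive margins. We give a short, self-contained proof of this theorem. Tightness follows from an explicit example, a randomly shuffled unit interval, and a single inequality that covers all committees, with or without repeated members. The example replaces the infinite family of independent classifiers postulated in the original proof.

*Keywords:* Classifier ensemble; Classification margin; Majority vote; Tight bound

## 1. Introduction

Bagging, boosting and random forests classify by voting. The strength of a vote is usually measured by its margin, the excess of correct votes over wrong ones. Schapire et al. [9] studied generalization by sampling a small committee from a weighted vote, and Breiman [2] used margins to analyze random forests. The mean error of a sampled committee also appears in Lacasse et al. [6] and, for sampling without replacement, in Bax [1]. Grønlund et al. [4] proved limits on the minimal margin that few voters can achieve.

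Cai, Zhang and Peng [3] asked what the margin distribution guarantees about the *best* committee of a given size. Their main theorem [3, Propositions 1 and 3] says that the mean error of a random committee is such a guarantee, and that no better one exists when margins are positive. Nearly all the work lies in the second assertion, and their proof is the only one we know. It postulates infinitely many classifiers that are independent given the margin, without constructing them. It then treats committees with and without repetitions separately. The former are compared with an auxiliary committee by decomposing the two events on which the decisions differ.

Here we cut an interval into cells and shuffle them. Shuffling preserves length, so the margin distribution is exactly the prescribed one. The error of an arbitrary committee is then bounded directly, with no independence assumption, case distinction or comparison of two committees.

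The averaging argument for the upper bound is that of [3]. Pairing a voting pattern with its opposite also occurs in [3], and underlies the classical optimality of simple majority for independent, equally competent voters [8,10]. Interval shuffles are a familiar way to approximate independence in the theory of copulas [7]. Our contribution is the example and the direct estimate that it allows.

Section 2 fixes the notation and states the theorem. Section 3 proves it, and then shows separately that a limit in the construction is unavoidable. Section 4 concludes.

## 2. Problem formulation

Instances $(x,y)$ follow a distribution $D$ on $X\times\{-1,+1\}$. The base classifiers $h(\cdot\,;\theta):X\to\{-1,+1\}$ are indexed by a probability space $(\Theta,\vartheta)$. We take $h$ to be jointly measurable, so that Fubini's theorem applies as it does in [3]. We refer to these data as a *classifier space* and denote them by $\Theta$.

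**Definition 1** (*Margin*). The margin of an instance is
$$mr(x,y)=P_\vartheta(h(x;\theta)=y)-P_\vartheta(h(x;\theta)\ne y).$$
Its distribution function under $D$ is $F_m$.

**Definition 2** (*Committee error*). A committee of size $k$ is a tuple $(\theta_1,\dots,\theta_k)\in\Theta^k$, with repetitions allowed. Its error is
$$err(\theta_1,\dots,\theta_k)=P_D\Big(\sum_{i=1}^k y\,h(x;\theta_i)\le0\Big).$$
The infimum over all such committees is $err^*(\Theta,k)$.

For $\alpha\in[-1,1]$ we always write $p=(1+\alpha)/2$ and $q=1-p$. With $0^0=1$, put
$$B(\alpha,k)=\sum_{0\le j\le k/2}\binom kj p^jq^{k-j}.$$

The theorem has two parts:

1. Every classifier space has a committee of size $k$ with error at most $\int B(\alpha,k)\,dF_m(\alpha)$.
2. For odd $k$ and every margin distribution on $[0,1]$, this integral is the supremum of $err^*(\Theta,k)$ over the spaces with that distribution.

Two classes and odd $k$ are standing assumptions in [3]. Part 2 is stated there for some distributions and argued for all those with $F_m(0)=0$. Our statement covers all of these and also allows an atom at zero.

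## 3. Margin distribution and committee error

### 3.1. The upper bound

**Proposition 1.** *For every classifier space and every $k\ge1$, some committee of size $k$ has error at most $\int B(\alpha,k)\,dF_m(\alpha)$.*

**Proof.** Draw $\theta_1,\dots,\theta_k$ independently from $\vartheta$. At an instance of margin $\alpha$, the number of correct votes is binomial with parameters $k$ and $p$, so the committee errs with probability $B(\alpha,k)$. By Fubini's theorem,
$$E\,err(\theta_1,\dots,\theta_k)=\int B(\alpha,k)\,dF_m(\alpha).\tag{1}$$
Some committee has error at most this mean. □

### 3.2. Tightness

**Proposition 2.** *Let $k$ be odd, and let $F$ be the distribution function of any probability measure on $[0,1]$. Then*
$$\sup\{err^*(\Theta,k):F_m=F\}=\int B(\alpha,k)\,dF(\alpha).$$

**Proof.** Proposition 1 gives "$\le$". For the converse, let $\Theta=[0,1)$ with Lebesgue measure, and cut it into $n\ge k$ equal half-open cells. A feature is a pair $x=(\alpha,\sigma)$, where $\alpha\sim F$ and $\sigma$ is an independent, uniformly random permutation of the cells, moving each cell by translation. Let $y=+1$ and
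$$h(x;\theta)=+1\iff\sigma(\theta)<p.$$
Since $\sigma$ preserves length, the correct classifiers have measure exactly $p$. Thus $mr(x,y)=\alpha$ and $F_m=F$.

Take any committee, choose $k$ distinct cells $C_1,\dots,C_k$ whose union contains its members, and condition on $\alpha$. For $S\subseteq\{1,\dots,k\}$, let $A_S$ be the event that $\sigma$ sends $C_i$ into $[0,p)$ for $i\in S$ and into $[p,1)$ for $i\notin S$. These events are disjoint. The two intervals contain $\lfloor np\rfloor$ and $\lfloor nq\rfloor$ whole cells, so for $|S|=j$ the probability of $A_S$ is
$$w_n(j)=\frac{(\lfloor np\rfloor)_j\,(\lfloor nq\rfloor)_{k-j}}{(n)_k}\ \xrightarrow[n\to\infty]{}\ p^jq^{k-j},\tag{2}$$
where $(a)_j=a(a-1)\cdots(a-j+1)$.

On $A_S$, a member lying in $C_i$ votes correctly exactly when $i\in S$. Replacing $S$ by its complement reverses every vote, so the committee errs throughout $A_S$ or throughout $A_{S^c}$. As $k$ is odd, each complementary pair has exactly one set of size below $k/2$. Summing over the pairs gives
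$$P_D(\text{the committee errs}\mid\alpha)\ \ge\ \sum_{0\le j<k/2}\binom kj\min\{w_n(j),\,w_n(k-j)\}.\tag{3}$$

The right side does not depend on the committee, so its integral against $F$ is a lower bound for $err^*(\Theta,k)$. By (2) and $p\ge q$, the right side tends to $B(\alpha,k)$ as $n\to\infty$. Fatou's lemma now gives "$\ge$". □

This completes the proof of the theorem.

**Remark 1.** The constant label is only a convenience. To obtain balanced classes, let $y$ be an independent fair sign, append it to $x$, and multiply every classifier by it. The products $y\,h(x;\theta)$ do not change.

**Remark 2.** The same reasoning handles the variant without replacement [3, Proposition 2]. Suppose $\Theta$ consists of $n\ge k$ equally likely classifiers. For a uniformly random $k$-subset, (1) holds with $B(\alpha,k)$ replaced by $\sum_{j\le k/2}\binom{np}{j}\binom{nq}{k-j}/\binom nk$. Some subset therefore meets the resulting bound. If, given $\alpha$, the correct classifiers form a uniformly random set of size $np$, then all $k$-subsets have the same error, and the bound is an equality.

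### 3.3. Why a limit is needed

The independent classifiers postulated in [3] would attain the supremum in Proposition 2. However, a continuum of independent variables is known to conflict with ordinary joint measurability; see Hammond and Sun [5]. The next proposition, which is not used above, shows that outside trivial cases no classifier space attains the supremum. Tightness must therefore be expressed by a supremum, as it is in [3, Eq. (12)].

**Proposition 3.** *Let $k\ge3$ be odd. If the margin lies in $[0,1]$ almost surely and in $(0,1)$ with positive probability, then $err^*(\Theta,k)<\int B(\alpha,k)\,dF_m(\alpha)$.*

**Proof.** Call the integral $\beta_k$. The sum $B(\alpha,1)=q=\sum_{S\subseteq\{2,\dots,k\}}p^{|S|}q^{k-|S|}$ takes one term from each complementary pair of subsets of $\{1,\dots,k\}$. For $\alpha\ge0$, the sum $B(\alpha,k)$ takes the smaller term from each pair. For $0<\alpha<1$, the term of $S=\{2,\dots,k\}$ is strictly the larger of its pair. Hence $\beta_k<\beta_1$.

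Suppose that $err^*(\Theta,k)=\beta_k$. By (1), almost every committee then has error exactly $\beta_k$. Joint measurability makes all the functions $h(\cdot\,;\theta)$ measurable for one countably generated $\sigma$-field, whose $L^1$ space is separable. So for each $\varepsilon>0$, countably many balls of radius $\varepsilon$ cover $\Theta$ in the pseudometric $P_D(h(x;\theta)\ne h(x;\theta'))$. These balls are measurable by Fubini's theorem.

Almost every $\theta$ lies in one of these balls that has positive measure. Such a ball contains a committee of error $\beta_k$, and $\theta$ agrees with all its members outside an event of probability at most $2k\varepsilon$. Thus $err(\theta)\le\beta_k+2k\varepsilon$ for almost every $\theta$. Averaging over $\theta$ and letting $\varepsilon\to0$ gives $\beta_1\le\beta_k$, a contradiction. □

## 4. Conclusions

The max–min theorem of Cai, Zhang and Peng follows from the averaging identity (1), the count (2) and the inequality (3). A shuffled interval realizes any nonnegative margin distribution exactly, and as its cells shrink, the advantage of the best committee over a random one vanishes.
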